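# On the Evolvability of Monotone Conjunctions: A Short Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Diochnos (2021) proved that a (1+1) evolutionary algorithm evolves monotone conjunctions, in Valiant's framework, under the Bernoulli$(p)^n$ distributions with $p\in(0,1/3]\cup\{1/2\}$. We give a short, self-contained proof of this theorem with the same algorithm, parameters and bounds. The performance of a hypothesis depends on only two integers, and we bound the running time by counting the pairs that can occur. No division of the run into phases is needed. Diochnos's result for a uniform setup follows as a corollary. With a different tolerance and frontier, the same argument gives convergence for every $0<p<1$.

## 1. Introduction

In the theory of *evolvability* of Valiant (2009), a hypothesis approaches an unknown target by random mutation and selection, guided only by estimates of how often it agrees with the target. Monotone conjunctions were the first class shown to be evolvable. Diochnos (2021) showed that they can be evolved with the standard mutation operator of evolutionary computation, which flips each of the $n$ bits independently with probability $1/n$.

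**Motivation.** This operator can jump between any two hypotheses, and selection may accept a slightly worse one. An analysis must therefore show that many small losses cannot undo the occasional gain. The existing proof does so by mapping the fitness landscape in detail, separately for $p<1/3$, $p=1/3$ and $p=1/2$.

**Overview.** We show that the route taken through the landscape does not matter. Hypotheses fall into few *types*, and one suitable mutation makes the process leave a type forever. Adding up the waiting times proves the theorem.

### 1.1 Related Work

Valiant (2009) evolved monotone conjunctions under the uniform distribution by adding, removing and swapping variables. Diochnos and Turán (2009) simplified his analysis, and Diochnos (2016) extended it to Bernoulli$(p)^n$ distributions. Kanade, Valiant, and Vaughan (2010) gave a general convergence theorem for neighborhoods that contain a beneficial mutation whenever the hypothesis is not yet accurate. That condition fails for the (1+1) evolutionary algorithm (EA), whose single offspring is usually not beneficial.

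The closest work is that of Diochnos (2021), which contains the only earlier proof of the theorem that we know. It partitions the hypotheses into three regions and the targets into three ranges of size. It then uses two approximation lemmas, seven lemmas on the order of fitness values, four lemmas on phases of the run, and three complexity analyses. That paper also asks whether the algorithm converges under more distributions. Alchirch, Diochnos, and Papakonstantinopoulou (2022) studied this question experimentally.

### 1.2 Contributions

Our main contribution is a proof of the following result from three short lemmas.

**Theorem 1** (Informal Version of Theorem 3; Diochnos, 2021). *For $p\in(0,1/3]\cup\{1/2\}$ and $q=\lceil\log_{1/p}(3/\varepsilon)\rceil$, the (1+1) EA on conjunctions of at most $q$ variables evolves an $\varepsilon$-optimal hypothesis from any starting point, with probability at least $1-\delta$, in $\mathcal O(n^2q/\delta)$ generations.*

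Two observations shorten the proof. For a target with at most $q$ variables, it suffices that distinct fitness values are *far apart*, and their order need not be determined. For any larger target, one inequality shows that it suffices to follow the size of the hypothesis. A single count then handles both cases.

The remaining ingredients are known. Formula (1) and the calculations in Lemma 1 come from the analyses of the swapping algorithm cited above. Summing waiting times over levels is the fitness-level method of Wegener (2002). Diochnos (2021) also uses fitness levels, shows that larger hypotheses are favored for long targets, and controls failures with the inequalities of Markov and Hoeffding. We prove everything that we use except these two inequalities.

Since the count does not involve $p$, it also answers the question above.

**Theorem 2** (Informal Version of Theorem 5). *For fixed $0<\alpha\le\beta<1$, one choice of parameters makes the (1+1) EA converge efficiently for all $p\in[\alpha,\beta]$.*

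## 2. Preliminaries

We identify a monotone conjunction with its set of variables, a subset of $\{1,\dots,n\}$, and let it take the values $\pm1$. The *target* $c$ is an arbitrary monotone conjunction. For an integer $q\ge1$, the *frontier*, the hypothesis space is $\mathcal H=\{h:|h|\le q\}$. Throughout, $0<\varepsilon<2$ and $0<\delta<1$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $n$, $q$ and $1/\delta$.

Under the Bernoulli$(p)^n$ distribution, the variables are true independently with probability $p$. The *performance* of $h$ is
$$\mathrm{Perf}(h)=\mathbf E[h(x)c(x)]=1-2\Pr(h(x)\ne c(x)).$$
Call $(s,v)=(|h|,|h\cup c|)$ the *type* of $h$. Note that $|c|\le v\le|c|+q$ for $h\in\mathcal H$. Since $\Pr(h(x)\neq c(x))=p^{s}+p^{|c|}-2p^{v}$, we have
$$\mathrm{Perf}(h)=1-2p^{|c|}+2f(h),\qquad\text{where}\quad f(h)=2p^{v}-p^{s}.\tag{1}$$

**Proposition 1** (Hoeffding, 1963). *The average of $R$ independent, identically distributed random variables with values in $[-1,1]$ deviates from its expectation by $\eta>0$ or more with probability at most $2e^{-R\eta^2/2}$.*

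### 2.1 The Algorithm

The algorithm of Diochnos (2021) has a frontier $q$, a *tolerance* $t>0$, and the sampling parameters
$$\delta_s=\frac{\delta^2}{Ken^2q},\qquad R=\left\lceil\frac{8}{t^2}\ln\frac2{\delta_s}\right\rceil .$$
The constant $K$ is $126$ or $142$ depending on the setting, and all our proofs work for both values. One generation transforms $h\in\mathcal H$ as follows.

1. Form the *offspring* $h'$ by flipping the membership of each variable in $h$ independently with probability $1/n$. If $|h'|>q$, return $h$.
2. Compute estimates $\nu$ of $\mathrm{Perf}(h)$ and $\nu'$ of $\mathrm{Perf}(h')$, each an average over $R$ fresh examples.
3. Return $h'$ if $\nu'>\nu+t$, and return $h$ if $\nu'<\nu-t$. Otherwise return one of the two uniformly at random.

When $p$ is known, Diochnos takes $q=\lceil\log_{1/p}(3/\varepsilon)\rceil$ and $t=\tau$, where
$$\tau=\tau(p,q)=\begin{cases}p^{q-1}\min\{4p^q/3,\ 1-3p\}&\text{if }0<p<1/3,\\ \tfrac23\,p^{2q}&\text{if }p=1/3,\\ p^{2q}&\text{if }p=1/2.\end{cases}\tag{2}$$

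The run starts from an arbitrary $h_0\in\mathcal H$, and generation $i$ takes $h_i$ to $h_{i+1}$. We examine it after
$$G=\lceil 8en^2q/\delta\rceil\le 9en^2q/\delta$$
generations. By then the number of examples used is at most
$$2GR=\widetilde{\mathcal O}\big(n^2q/(\delta t^2)\big).\tag{3}$$

## 3. Foundations

Call $h\in\mathcal H$ *final* if $h=c$ or $|h|=q<|c|$. For every other $h\in\mathcal H$, fix a hypothesis $h^+\in\mathcal H$ according to the following table. The last column is read off from (1).

| Case | How $h^+$ is obtained | Type of $h^+$ | $f(h^+)-f(h)$ |
|---|---|---|---|
| $c\subsetneq h$ (so $v=s$) | remove a variable of $h\setminus c$ | $(s-1,v-1)$ | $(1-p)p^{s-1}$ |
| $c\not\subseteq h$, $s<q$ | add a variable of $c\setminus h$ | $(s+1,v)$ | $(1-p)p^{s}$ |
| $c\not\subseteq h$, $s=q$ | do both | $(s,v-1)$ | $2(1-p)p^{v-1}$ |

In the last row, $|c|\le q=|h|$ because $h$ is not final. Hence $h\setminus c$ is nonempty and $v\le 2q$.

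**Lemma 1** (Final or Improvable). *Let $0<p<1$ and $h\in\mathcal H$.*

*(a) If $h$ is final, then $\mathrm{Perf}(h)>1-2(1+p)p^q$.*

*(b) Otherwise $f(h^+)-f(h)\ge(1-p)p^{2q-1}$. The offspring of $h$ equals $h^+$ with probability at least $1/(en)$ if $|h|<q$, and at least $1/(en^2)$ if $|h|=q$.*

*Proof.* For (a), $\mathrm{Perf}(c)=1$, and if $|h|=q<|c|$ then (1) gives $\mathrm{Perf}(h)>1-2p^{q+1}-2p^q$. For (b), the gain follows from the table. A prescribed change of $d\ge1$ bits has probability $n^{-d}(1-1/n)^{n-d}\ge1/(en^d)$. $\square$

## 4. Analysis of the (1+1) Evolutionary Algorithm

### 4.1 Fitness Levels

**Definition 1** (Level Function). *A level function is a map $\lambda:\mathcal H\to\mathbb R$ that depends only on the type and satisfies:*

* *(L1) if $\lambda(h')>\lambda(h)$, then $f(h')-f(h)\ge t$;*
* *(L2) $\lambda(h^+)>\lambda(h)$ whenever $h$ is not final.*

**Lemma 2** (Separation). *Let $p\in(0,1/3]\cup\{1/2\}$ and $t\le\tau$. If $|c|>q$, then $\lambda(h)=|h|$ is a level function. If $|c|\le q$, then $\lambda=f$ is a level function.*

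*Proof.* Condition (L2) follows from the table, where only the middle row occurs if $|c|>q$. For (L1), let $h,h'\in\mathcal H$ have types $(s,v)$ and $(s',v')$.

**Case $|c|>q$.** Let $s<s'$. Since $v\ge|c|$, $v'\le|c|+q$ and $2p^{|c|}\le p^q$,
$$f(h')-f(h)=(p^s-p^{s'})-2(p^v-p^{v'})\ge(p^{q-1}-p^q)-p^q(1-p^q)=(1-2p)p^{q-1}+p^{2q}.$$
Both terms on the right are nonnegative. By (2), the first is at least $\tau$ if $p<1/3$, and the second is at least $\tau$ otherwise.

**Case $|c|\le q$.** Now $v,v'\le2q$, and we must show that distinct values of $f$ differ by at least $\tau$. If $p$ is $1/2$ or $1/3$, this holds because every value is an integer multiple of $p^{2q}\ge\tau$. So let $p<1/3$. If $s=s'$ and $v\neq v'$, then
$$|f(h)-f(h')|=2|p^v-p^{v'}|\ge2(1-p)p^{2q-1}\ge\tfrac43p^{2q-1}\ge\tau .$$
If the sizes differ, say $s<s'$, we use that $|f(h)|=p^s|1-2p^{v-s}|$ lies between $(1-2p)p^s$ and $p^s$, and likewise for $h'$. Thus
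$$|f(h)|-|f(h')|\ge(1-2p)p^s-p^{s+1}\ge(1-3p)p^{q-1}\ge\tau.\qquad\square$$

### 4.2 Convergence

**Lemma 3** (Counting Types). *Let $0<p<1$ and let $\lambda$ be a level function. With probability at least $1-\delta$, we have $\lambda(h_G)\ge\lambda(h)$ for some final $h$.*

*Proof.* Call a generation *faulty* if one of its estimates errs by $t/2$ or more. By Proposition 1, this has probability at most $2\delta_s$. In a generation that is not faulty, $\nu'-\nu$ differs from $2(f(h')-f(h))$ by less than $t$. By (L1), such a generation accepts an offspring of higher level and rejects one of lower level.

Let $T$ be the least $i$ such that $h_i$ is final or generation $i-1$ is faulty. Then $\lambda(h_i)$ is nondecreasing for $i<T$. Fix a type $(s,v)$, and call $i$ a *visit* if $i<T$ and $h_i$ has this type. A visit at which the offspring is $h_i^+$ is the last one. Indeed, either that generation is faulty and $T=i+1$, or by (L2) the level rises above that of the type. By Lemma 1(b), which applies at each visit whatever the past, the expected number of visits is at most $en$ if $s<q$, and at most $en^2$ if $s=q$.

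There are at most $q(n+1)$ types with $s<q$, since $0\le v\le n$. There are at most $q+1$ types with $s=q$, since $|c|\le v\le|c|+q$. As $T$ is the total number of visits to all types,
$$\mathbf E[T]\le q(n+1)\cdot en+(q+1)\cdot en^2\le4en^2q .$$
Markov's inequality gives $\Pr(T>G)\le\delta/2$. The probability that one of the first $G$ generations is faulty is at most $2G\delta_s\le\delta/7$. If neither event occurs, then $h_T$ is final and $\lambda(h_G)\ge\lambda(h_T)$. $\square$

### 4.3 Complexity

The following statement contains Theorem 4 of Diochnos (2021). There $p$ is assumed to be algebraic so that the parameters can be computed. The analysis does not need this assumption.

**Theorem 3** (Main Theorem). *Let $p\in(0,1/3]\cup\{1/2\}$, $p^q\le\varepsilon/3$ and $0<t\le\tau(p,q)$. For every target and every initial hypothesis in $\mathcal H$, after $G=\mathcal O(n^2q/\delta)$ generations,*
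$$\Pr\big(\mathrm{Perf}(h_G)>1-\varepsilon\big)\ge1-\delta .\tag{4}$$
*For $q=\lceil\log_{1/p}(3/\varepsilon)\rceil$ and $t=\tau$, the total sample size is*
$$\widetilde{\mathcal O}\left(\frac{n^2q}{\delta\varepsilon^4}\right)\ \text{ if }p\in\{\tfrac13,\tfrac12\},\qquad\widetilde{\mathcal O}\left(\frac{n^2q}{\delta\varepsilon^2(\min\{4p\varepsilon/9,\,1-3p\})^2}\right)\ \text{ if }p<\tfrac13 .$$

*Proof.* Apply Lemma 3 to the level function of Lemma 2. With probability at least $1-\delta$, we obtain $|h_G|=q$ if $|c|>q$, and $\mathrm{Perf}(h_G)\ge\mathrm{Perf}(c)=1$ if $|c|\le q$. In both cases $h_G$ is final, so Lemma 1(a) gives $\mathrm{Perf}(h_G)>1-3p^q\ge1-\varepsilon$.

For the stated $q$ we have $p^{q-1}>\varepsilon/3$. Hence $\tau=\Omega(\varepsilon^2)$ if $p\in\{1/3,1/2\}$, and $\tau\ge(\varepsilon/3)\min\{4p\varepsilon/9,1-3p\}$ if $p<1/3$. Substituting in (3) gives the sample sizes. $\square$

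## 5. Uniform Setups

The proof of the main theorem is now complete. This section gives two consequences in which the parameters do not depend on $p$. The first is Theorem 8 of Diochnos (2021).

**Theorem 4** (The Uniform Setup of Diochnos). *Let $0<\alpha\le3/13$, $k=\lceil\log_2(1/\alpha)\rceil$, $q=\lceil\log_2(3/\varepsilon)\rceil$ and $t=\frac{52}9(\varepsilon/6)^{2k}$. Then (4) holds for every $p\in[\alpha,1/3-4\alpha/9]\cup\{1/3,1/2\}$, every target and every initial hypothesis. The total sample size is $\widetilde{\mathcal O}\big(6^{4k}n^2q/(\delta\varepsilon^{4k})\big)$.*

*Proof.* We have $p^q\le2^{-q}\le\varepsilon/3$. By Theorem 3 and (3), it remains to check that $t\le\tau$. Note that $\varepsilon/6\le2^{-q}$.

If $\alpha\le p\le1/3-4\alpha/9$, then both $4p^q/3$ and $1-3p$ are at least $4\alpha^q/3$, so
$$t\le\tfrac{52}9\,2^{-2kq}\le\tfrac{52}9\,\alpha^{2q}\le\tfrac43\,\alpha^{2q-1}\le\tau .$$
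If $p\in\{1/3,1/2\}$, then $k\ge3$ and $\varepsilon/6<1/3$ give $t\le\frac{52}{9}\cdot3^{-2}\cdot2^{-4q}\le\frac23\cdot9^{-q}\le\tau$. $\square$

Among the three lemmas, only Lemma 2 restricts $p$. If we may choose the tolerance, the pigeonhole principle can replace it.

**Theorem 5** (All Bernoulli$(p)^n$ Distributions). *Let $0<\alpha\le\beta<1$, and set*
$$q=\lceil\log_{1/\beta}(4/\varepsilon)\rceil,\qquad t=\frac{(1-\beta)\alpha^{2q-1}}{(q+1)^2}.$$
*Then (4) holds for every $p\in[\alpha,\beta]$, every target and every initial hypothesis. For fixed $\alpha$ and $\beta$, the total sample size is polynomial in $n$, $1/\varepsilon$ and $1/\delta$. For $\alpha=\beta=p$, it is $\widetilde{\mathcal O}\big(n^2q^5/(\delta\varepsilon^4p^2(1-p)^2)\big)$.*

*Proof.* Put $\gamma=(1-p)p^{2q-1}$, so that $(q+1)^2t\le\gamma\le(1-p)p^q$. There are at most $(q+1)^2$ types, and so at most that many values of $f$. List the values in increasing order, and cut the list into blocks wherever two consecutive values differ by at least $t$. Let $\lambda(h)$ be the position of the block containing $f(h)$.

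Condition (L1) holds by construction. Two values in one block differ by less than $(q+1)^2t\le\gamma$, so Lemma 1(b) gives (L2). By Lemma 3, with probability at least $1-\delta$ there is a final $h$ with $\lambda(h_G)\ge\lambda(h)$, and hence with $f(h_G)>f(h)-\gamma$. Then (1) and Lemma 1(a) give
$$\mathrm{Perf}(h_G)>1-2(1+p)p^q-2(1-p)p^q=1-4p^q\ge1-\varepsilon .$$
The sample sizes follow from (3) and $\alpha^{q-1}>(\varepsilon/4)^{\ln\alpha/\ln\beta}$. $\square$

## 6. Conclusion

The (1+1) EA evolves monotone conjunctions because there are few types of hypotheses, and a change of one or two bits leaves a non-final type forever. The condition $p\in(0,1/3]\cup\{1/2\}$ is needed only to accommodate the original choice of parameters.

Two questions remain. Can the factor $(q+1)^2$ be removed from the tolerance in Theorem 5? And does the algorithm converge efficiently under product distributions with unequal marginals, where two integers no longer determine the performance?
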